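\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax inference from M/G/1 workload observations when the server speed depends on the workload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobovic and Kobzantsev (2026) obtained the rate $\log n/\sqrt n$ for estimating the service-time distribution $B$ of a unit-speed M/G/1 queue at a point $w>0$, given the workload at times $0,1,\ldots,n$. They asked whether their approach carries over to other storage models. We show that an arbitrarily small, known, smooth dependence of the speed on the workload can make this rate unattainable, and we determine when this happens.

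Let the speed $r(\cdot)$ be smooth with bounded derivatives and bounded away from $0$ and $\infty$. Suppose that $|r'(u)|$ eventually exceeds a negative power of $u$ and that $r(w)\neq r(0)$. Consider queues with load uniformly below $\inf r$, where $B$ has a bounded second moment, a density of bounded variation, and H\"older smoothness $\beta\ge1$ near $w$. Then the minimax $L^1$-risk is decided by the equation $r(u+w)=r(u)$, $u>0$. Its exact order is $n^{-\beta/(2\beta+1)}$ if there is no root, $\sqrt{\log n/n}$ if there are roots and all are simple, and $n^{-1/2}$ if there is a multiple root.

If instead the load is uniformly above $\sup r$ and $r'(u)=\mathcal O(u^{-1/2})$, the order is always $n^{-1/2}$. Thus stable queues can be polynomially harder than unstable ones.
\end{abstract}

\noindent Minimax lower bound, Screening, Decompounding, M/G/1 queue, General release rule.

\section{Introduction}

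Periodic workload measurements hide the number, the sizes and the times of the arrivals between two measurements. Hansen and Pitts \cite{HP} posed the problem of recovering the service-time distribution $B(\cdot)$ of an M/G/1 queue from such data. Jacobovic and Kobzantsev \cite{JK} noticed that if a sampling interval starts with more than one unit of work, then the work arriving during it can be read off exactly. Screening for these intervals gives a compound Poisson sample. From it they estimate $B(w)$ with $L^1$-risk $\mathcal O(\log n/\sqrt n)$ at any load, provided that $B$ is $C^1$, is twice differentiable at $w$ and has a finite second moment. They ask whether similar reductions exist for other reflected processes, storage models among them.

We study how far their rate extends by changing one feature of the model: the server works at a known speed $r(u)$ when the workload is $u$. It remains possible to screen out every interval that might contain an idle period. However, a job of size $s$ that finds workload $u$ now postpones the emptying time by $\int_u^{u+s}dx/r(x)$. The arrival time is hidden, hence so is $u$, and this blurs the job size. The blur vanishes to first order exactly when $r(u+s)=r(u)$.

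Accordingly, call $u>0$ a \emph{chord} if $r(u+w)=r(u)$. Call it \emph{simple} if $r'(u+w)\ne r'(u)$ and \emph{multiple} otherwise. Let $r$ satisfy the regularity and tail conditions (R1)--(R3) of Section~\ref{sec:problem}. Take the class of queues with load uniformly below $\inf r$, for which $B$ has a bounded second moment, a density of bounded variation, and smoothness $\beta\geq1$ near $w$. We prove that on this class the minimax risk has exact order
\[
\begin{cases}
n^{-\beta/(2\beta+1)}&\text{if there is no chord},\\
\sqrt{\log n/n}&\text{if chords exist and all are simple},\\
1/\sqrt n&\text{if some chord is multiple}.
\end{cases}
\]
So in this setting the rate of \cite{JK} survives if and only if there is a chord. It fails for strictly monotone speeds. There, every sequence of estimators misses it at some fixed, infinitely differentiable, compactly supported service-time law. In the second case a logarithmic factor is unavoidable. All three cases occur for speeds arbitrarily close to $1$.

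The load also matters. If it is uniformly above $\sup r$ and $r'(u)=\mathcal O(u^{-1/2})$, we show that the minimax rate is $n^{-1/2}$ whatever the chords are.

The upper bounds use the fact that the transition operator commutes with the generator. This gives estimating equations that are linear in the jump measure, however many jobs arrive in an interval. The lower bounds reveal almost the whole input to the statistician and measure the blur that remains.

\medskip
\noindent\textbf{Related literature.}
For constant speed, \cite{HP} inverts the Pollaczek--Khinchine formula, while \cite{JK} applies the estimator of Den Boer and Mandjes \cite{DM} to the screened sample. Ravner \cite{Rav} gives upper bounds under Poisson sampling and points to the intractable joint law of the data as the obstacle to lower bounds. For directly observed compound Poisson increments, root-$n$ theory is due to Buchmann and Gr\"ubel \cite{BG}; see Coca \cite{Coca} and Trabs \cite{Trabs} for efficiency.

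Workload-dependent speeds are classical in storage and queueing theory; see Harrison and Resnick \cite{HR}, Bekker et al.\ \cite{BBBK} and, for recent stability results, Bre\v sar et al.\ \cite{BMS}. The closest statistical work we know concerns the linear rule $r(u)=\alpha u$. Jongbloed et al.\ \cite{JMV} and Ilhe et al.\ \cite{IMRS} estimate the jump law from the stationary marginal, and the latter obtain polynomial upper bounds. We are not aware of earlier results that relate the optimal rate to chords of the speed.

Several of our tools are borrowed. The screening condition is that of \cite{JK}, and our pilot estimator follows the idea of \cite{HP}. Hansen and Scheinkman \cite{HS} introduced moment conditions based on commutation with the generator. The splitting in Lemma~\ref{lem:osc} is the one used for velocity averaging by Golse et al.\ \cite{GLPS}. A simple chord leads to Abel's equation, and the rate $\sqrt{\log n/n}$ is familiar from Wicksell's problem \cite{GJ}. Three analogous regimes appear in the deconvolution of distribution functions \cite{DGJ}. Those results do not apply here, since the data are dependent and their law is nonlinear in $B$.

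\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} sets up the model and Section~\ref{sec:est} defines the estimators. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:disc} describes what remains open.

\medskip
\noindent\textbf{Notation.}
We write $a\vee b\equiv\max(a,b)$ and $a^+\equiv a\vee0$. The symbols $\|\cdot\|_p$ and $*$ denote the $L^p$ norm and convolution. The norm $\|f\|_{C^\beta}$ is the sum of the sup norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the H\"older constant, with exponent $\beta-\lceil\beta\rceil+1$, of the last of them. A subscript in $\PP_x$ or $\E_x$ gives the initial workload. Constants $c,C>0$ may change from line to line and depend only on $r,w,\beta,L,x_0$, defined below. The relation $a_n=\Theta(b_n)$ means $cb_n\le a_n\le Cb_n$ for large $n$. Throughout, $n$ is assumed large.

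\section{Problem description}\label{sec:problem}

Let $J$ be a compound Poisson process with rate $\lambda$ and jump distribution $B$, where $B(0)=0$. For a fixed $x_0\geq0$, the workload solves
\[
W_t=x_0+J_t-\int_0^t r(W_s)\one_{\{W_s>0\}}\,ds .
\]
The function $r$ is known, $(\lambda,B)$ is unknown, and $B(w)$ is to be estimated from $\mathcal D_n\equiv(W_0,\ldots,W_n)$. The model of \cite{JK} is $r\equiv1$. We use the following conditions.
\begin{enumerate}
\item[(R1)] $r\in C^\infty([0,\infty))$, each derivative is bounded, and $0<r_-\equiv\inf r\le r_+\equiv\sup r<\infty$.
\item[(R2)] There are $\kappa>0$ and $u_*\ge1$ with $|r'(u)|\ge u^{-\kappa}$ for $u\ge u_*$.
\item[(R3)] $r(w)\ne r(0)$.
\end{enumerate}
Under them the set of chords $\Z\equiv\{u>0:r(u+w)=r(u)\}$ is compact.

Fix $\beta\ge1$ and $L>1$. Let $\mathcal P$ consist of the pairs $(\lambda,B)$ such that
\begin{itemize}
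\item $1/L\le\lambda\le L$ and $\int s^2\,dB(s)\le L$;
\item $B$ has a density $b$ whose total variation on $\R$ is at most $L$;
\item the restriction of $B$ to $[w/2,3w/2]$ has $C^\beta$ norm at most $L$.
\end{itemize}
The stable class $\mathcal P_-$ and the overloaded class $\mathcal P_+$ are the subsets of $\mathcal P$ on which, respectively,
\[
\lambda\int s\,dB(s)\le r_--\frac1L\qquad\text{and}\qquad\lambda\int s\,dB(s)\ge r_++\frac1L .
\]
The minimax risk is $\mathcal R_n(\mathcal P_\pm)\equiv\inf\sup_{\mathcal P_\pm}\E|B_n(w)-B(w)|$, with the infimum over all estimators based on $\mathcal D_n$. We put $\nu\equiv\lambda\,dB$ and $F(s)\equiv\lambda(1-B(s))$.

It is convenient to measure the workload by the time needed to clear it. Extend $r$ smoothly to $\R$, keeping it bounded, bounded away from zero and with bounded derivatives. Define
\[
\theta(x)\equiv\int_0^x\frac{du}{r(u)},\qquad U\equiv\theta^{-1},\qquad \Phi_t(x)\equiv U(\theta(x)-t),\qquad x_1\equiv U(1).
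\]
Between arrivals a positive workload follows the flow $\Phi_t$, so $V_t\equiv\theta(W_t)$ decreases at unit speed. The derivative $\Phi_t'(x)=r(\Phi_t(x))/r(x)$ lies in $[c,C]$ for all $t$. If $W_k>x_1$, the server is busy throughout $[k,k+1]$; this is the screening condition of \cite{JK}.

For $v\ge-1$ and $z\in\R$, let
\[
\rho(v,z)\equiv U(v+z)-U(v^+).
\]
This is the size of a job that lifts $V$ from $v^+$ to $v+z$. Negative $v$ will describe arrivals to an idle server. We have $\partial_z\rho\in[c,C]$, and we denote the inverse of $\rho(v,\cdot)$ by $\sigma(v,\cdot)$. For $v\neq0$,
\begin{equation}\label{eq:Delta}
\partial_v\rho(v,z)=\Delta(v,\rho(v,z)),\qquad
\Delta(v,s)\equiv\begin{cases}r(U(v)+s)-r(U(v)),&v\ge0,\\ r(s),&v<0.\end{cases}
\end{equation}

\section{Estimator construction}\label{sec:est}

This section concerns $\mathcal P_-$. The estimator for $\mathcal P_+$ is given in Section~\ref{sec:over}. We fix a constant $M\ge 2w\vee(x_1+1)$ that depends only on $r$ and $w$ and is large enough for Section~\ref{sec:corr}.

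\subsection{A pilot estimator based on level crossings}

The visits of $(W_k)_{k\geq0}$ to $0$ cut it into i.i.d.\ cycles. Let $\tau\equiv\min\{k\ge1:W_k=0\}$. By Lemma~\ref{lem:regen} below, $\E_0\sum_{k<\tau}\delta_{W_k}=\delta_0+q(x)\,dx$, where
\begin{equation}\label{eq:level}
rq=F+F*q\qquad\text{on }(0,\infty).
\end{equation}
The same lemma gives constants $c_0,C_0>0$ such that, throughout $\mathcal P_-$, we have $q\ge2c_0$ on $[0,M]$ and $\|q\|_{L^2[0,M]}\le C_0-1$.

Let $N\equiv\lfloor cn\rfloor$ with $c$ small, and divide the first $3N$ complete cycles into three stages of $N$ cycles each. Let $\sum^{(i)}$ denote summation over the times $k$ for which $[k,k+1]$ lies in stage $i$. Choose $\omega\in C_c^\infty((0,1))$ with $\int\omega=1$ and $\int t\omega(t)\,dt=0$, and set
\[
\widehat q(x)\equiv\frac1{Nh}{\sum}^{(1)}\omega\Big(\frac{W_k-x}h\Big),\qquad 0\le x\le M,\qquad h\equiv N^{-1/3}.
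\]
If $\|\widehat q\|_2\le C_0$, let $\widehat F$ solve the Volterra equation $r\widehat q=\widehat F+\widehat F*\widehat q$ on $[0,M]$. Otherwise let $\widehat F\equiv0$.

\subsection{Screening and reweighting}

Define $\widetilde q$ like $\widehat q$, but from the second stage. For a function $H(x,y)$, put
\[
\Lambda(H)\equiv\int_{x_1}^M\E_xH(x,W_1)\,dx,\qquad
\widehat\Lambda(H)\equiv\frac1N{\sum}^{(3)}\one_{\{x_1<W_k\le M\}}\frac{H(W_k,W_{k+1})}{\widetilde q(W_k)\vee c_0}.
\]
The function $H_0(x,y)\equiv\one_{\{y=\Phi_1(x)\}}/(M-x_1)$ satisfies $\Lambda(H_0)=e^{-\lambda}$. We let $\widehat\lambda$ be the projection of $-\log\widehat\Lambda(H_0)$ onto $[1/L,L]$.

\subsection{Correction at a chord}\label{sec:corr}

Suppose $\Z\neq\emptyset$. Fix $u_0\in\Z$, multiple if possible, and put
\[
v_0\equiv\theta(u_0),\qquad Q\equiv[v_0/2,2v_0]\times[w/2,3w/2].
\]
For $\Gamma\in C^1(\R^2)$ supported in $Q$, define
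\[
\varphi_\Gamma(s)\equiv\int\Gamma(v,s)\,dv,\qquad \V\Gamma\equiv\partial_v\Gamma+\Delta\,\partial_s\Gamma,\qquad \|\Gamma\|_\V\equiv\|\Gamma\|_2+\|\V\Gamma\|_2 .
\]
Let $\gamma(v,z)\equiv\Gamma(v,\rho(v,z))$ for $v>0$, and $\gamma\equiv0$ otherwise. Fix an integer $m\ge\theta(u_*)$ and set
\[
G(v,z)\equiv\sum_{j=1}^m\gamma(v-j,z),\qquad g(x,y)\equiv\frac{G\big(\theta(x),\,\theta(y)-\theta(x)+1\big)}{r(x)} .
\]
The support of $g$ lies in a compact subset of $(x_1,\infty)\times(0,\infty)$ that does not depend on $\Gamma$. We take $M$ so large that this set lies in $[0,M-r_+]^2$. Define
\[
\mathcal Ag\equiv\partial_x\big(r(x)g\big)+r(y)\,\partial_yg,\qquad g_s(x,y)\equiv g(x,y+s)-g(x-s,y),
\]
and
\[
\widehat H\equiv\mathcal Ag+\int_0^Mg_s\,\widehat F'(s)\,ds .
\]

Let $\Pi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Write $\Pi_\eps(s)\equiv\Pi((s-w)/\eps)$. With $\eps=N^{-1/2}$ and $\Gamma=\Gamma_\eps$ from Lemma~\ref{lem:test} below, we estimate $F(w)$ by
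\begin{equation}\label{eq:Fn}
F_n\equiv\int_0^M\Pi_\eps'\widehat F+e^{\widehat\lambda}\,\widehat\Lambda(\widehat H).
\end{equation}

If $\Z=\emptyset$, we make no correction. We take a bounded kernel $\omega_\beta$ on $[-1,1]$ with integral one and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$, and set
\begin{equation}\label{eq:Fn0}
F_n\equiv\int_0^M\frac1\eps\,\omega_\beta\Big(\frac{s-w}\eps\Big)\widehat F(s)\,ds,\qquad \eps=N^{-1/(2\beta+1)}.
\end{equation}
In both cases $B_n(w)$ is the projection of $1-F_n/\widehat\lambda$ onto $[0,1]$. If the $3N$ cycles are not complete by time $n$, then $B_n(w)\equiv0$. The construction uses $r$, $w$ and $L$. It uses $\beta$ only in \eqref{eq:Fn0}.

\section{Main results}\label{sec:main}

In both theorems $L\ge L_0$, where $L_0$ depends only on $r$, $w$ and $\beta$.

\begin{theorem}\label{thm:main}
Assume {\rm(R1)--(R3)} and $\beta\ge1$.
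\begin{enumerate}
\item[(i)] If $\Z=\emptyset$, then $\mathcal R_n(\mathcal P_-)=\Theta(n^{-\beta/(2\beta+1)})$.
\item[(ii)] If $\Z\ne\emptyset$ and all chords are simple, then $\mathcal R_n(\mathcal P_-)=\Theta(\sqrt{\log n/n})$.
\item[(iii)] If some chord is multiple, then $\mathcal R_n(\mathcal P_-)=\Theta(n^{-1/2})$.
\end{enumerate}
The estimator of Section~\ref{sec:est} attains these rates. The lower bounds remain valid when the arrival rate is known to equal $\lambda_0\equiv r_-/(3w)$.
\end{theorem}

The guarantee in \cite{JK} is stated for each fixed $B$. The obstruction persists in that sense too.

\begin{corollary}\label{cor}
Assume {\rm(R1)--(R3)} and $\lambda=\lambda_0$. Let $a_n=\log n/\sqrt n$ in case {\rm(i)} and $a_n=1/\sqrt n$ in case {\rm(ii)}. For every sequence of estimators $B_n(w)$, there is a distribution $B\in C^\infty(\R)$, concentrated on $[w/2,3w/2]$, such that
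\[
\limsup_{n\to\infty}\ a_n^{-1}\,\E|B_n(w)-B(w)|=\infty .
\]
\end{corollary}

\begin{theorem}\label{thm:over}
Assume {\rm(R1)}, $\beta\geq1$ and $r'(u)=\mathcal O(u^{-1/2})$ as $u\to\infty$. Then $\mathcal R_n(\mathcal P_+)=\Theta(n^{-1/2})$.
\end{theorem}

\begin{remark}
For any $\delta>0$, the speeds
\[
1+\frac{\delta u}{1+u},\qquad 1+\frac{\delta}{1+(u-w)^2},\qquad 1+\frac{\delta(u-1)^2(u-1-w)^2}{1+u^6}
\]
satisfy the assumptions of both theorems. The first has no chord. The only chord of the second is $w/2$, which is simple. The third has the multiple chord $1$. As $\delta\to0$, all three converge to the unit speed uniformly, together with every derivative. For the first speed and $\beta=2$, the optimal rate is $n^{-2/5}$ on $\mathcal P_-$ and $n^{-1/2}$ on $\mathcal P_+$.
\end{remark}

\begin{remark}
In cases (i) and (ii), no function of $\mathcal D_n$ can have the law of $\lfloor cn\rfloor$ independent copies of $J_1$ throughout $\mathcal P_-$. Indeed, the decompounding step of Section~\ref{sec:over} would then give the rate $n^{-1/2}$. Hence no screening rule, however elaborate, reduces these models to a compound Poisson sample of linear size.
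\end{remark}

\section{Proofs}\label{sec:proof}

\subsection{Outline of the proof}

Lemmas~\ref{lem:regen} and \ref{lem:pilot} show that the pilot estimates $\int\psi F$ with error of order $\|\psi\|_2/\sqrt n$. Lemma~\ref{lem:comm} lets the screened transitions estimate $\int\varphi_\Gamma\,d\nu$ with error of order $\|\Gamma\|_\V/\sqrt n$. The norm $\|\Gamma\|_\V$ charges little for rapid variation in $s$ where $\Delta$ is small. Lemma~\ref{lem:test} uses this to build a steep step at a chord. For the lower bounds, Lemma~\ref{lem:info} controls the information in the whole trajectory by a linear averaging operator, and Lemma~\ref{lem:osc} quantifies how much that operator smooths. Conditions (R1)--(R3) are assumed until Section~\ref{sec:over}.

\subsection{Regeneration}

\begin{lemma}\label{lem:regen}
The following hold uniformly over $\mathcal P_-$.
\begin{enumerate}
\item[(i)] $\E_x\tau\le C(1+x)$ and $\E_x\tau^2\le C(1+x)^2$.
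\item[(ii)] $\E_0\sum_{k<\tau}\delta_{W_k}=\delta_0+q(x)\,dx$, where $q$ solves \eqref{eq:level}. On $[0,M+1]$, the function $q$ is $C$-Lipschitz, $c\le q\le C$, and $q'$ has total variation at most $C$.
\item[(iii)] If $H(x,y)=0$ for $x\notin(0,M+1]$, then
\[
\E_0\Big(\sum_{k<\tau}H(W_k,W_{k+1})\Big)^2\le C\int_0^{M+1}\E_xH(x,W_1)^2\,dx .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) From $[0,r_+]$ the chain reaches $0$ if there is no arrival for $\lceil r_+/r_-\rceil$ time units. Hence the expected number of $k<\tau$ with $W_k\le r_+$ is at most $C$. For $x>r_+$ we have $W_1-x\le J_1-r_-$, and always $|W_1-x|\le J_1+r_+$. Thus
\[
\E_xW_1-x\le-1/L+C\one_{\{x\le r_+\}},\qquad \E_xW_1^2-x^2\le-2x/L+C .
\]
Summing these inequalities up to time $\tau$ gives first $\E_x\tau\le C(1+x)$ and then $\E_x\sum_{k<\tau}W_k\le C(1+x)^2$. Finally,
\[
\E_x\tau^2\le2\E_x\sum_{k<\tau}(\tau-k)=2\E_x\sum_{k<\tau}\E_{W_k}\tau\le C(1+x)^2 .
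\]

(ii) By (i), the chain has a unique invariant law $\pi$, and the occupation measure equals $\pi/\pi(\{0\})$. The law of $W_t$ started from $\pi$ is also invariant for the chain, so $\pi$ is stationary in continuous time. The level-crossing equation (\cite{HR}; \cite[Chapter XIV]{Asm}) states that on $(0,\infty)$ this law has density $r(x)^{-1}\int_{[0,x]}F(x-y)\,\pi(dy)$. This gives \eqref{eq:level} and $q\le\lambda\E_0\tau/r_-$.

Since $b\le L$, we have $F\ge\lambda/2$ on $[0,1/(2L)]$. So $q\ge c$ on this interval, and $q(x)\ge c\int_{x-1/(2L)}^xq$ beyond it. Induction in steps of length $1/(4L)$ gives the lower bound. Differentiating \eqref{eq:level} yields $(rq)'=\lambda(q-b-b*q)$. Hence $q$ is Lipschitz. As $b$ has bounded variation, $b*q$ is Lipschitz too, and the bound on the variation of $q'$ follows.

(iii) Let $\psi(x)\equiv\E_xH(x,W_1)$, extended by zero to $\R$. The variables
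\[
\one_{\{k<\tau\}}\big(H(W_k,W_{k+1})-\psi(W_k)\big)
\]
are martingale differences, and their variances sum to at most $\int q(x)\E_xH(x,W_1)^2dx$. It therefore suffices to prove $\E_0(\sum_{k<\tau}\psi(W_k))^2\le C\|\psi\|_2^2$, and we may assume $\psi\ge0$. By the Markov property, the left side is at most
\[
2\int q(x)\psi(x)\,\E_x\sum_{k<\tau}\psi(W_k)\,dx .
\]

Suppose the last arrival before time $k$ occurs at $t\in(j,j+1]$ and has size $S$. On $\{W_k>0\}$ we then have $W_k=\Phi_{k-t}(W_{t-}+S)$. Integrating over $S$ and using $b\le L$ and $\Phi_{k-t}'\ge c$, this event contributes at most $Ce^{-\lambda(k-j-1)}\PP_x(\tau>j)\|\psi\|_1$ to $\E_x\one_{\{k<\tau\}}\psi(W_k)$. Summing over $j<k$ and adding the paths without arrivals gives
\[
\E_x\sum_{k<\tau}\psi(W_k)\le\sum_{k\ge0}e^{-\lambda k}\psi(\Phi_k(x))+C\|\psi\|_1\E_x\tau .
\]
Since $\|\psi\circ\Phi_k\|_2\le C\|\psi\|_2$, the Cauchy--Schwarz inequality finishes the proof.
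\end{proof}

Choose the constant in $N$ so that $3N\E_0\tau\le n/2$ on $\mathcal P_-$. By (i) and Chebyshev's inequality, the $3N$ cycles are complete by time $n$ with probability at least $1-C/n$. The loss is bounded by one, so from now on we may treat all $3N$ independent cycles as observed.

\begin{lemma}\label{lem:pilot}
Uniformly over $\mathcal P_-$, for nonrandom $\psi\in L^2[0,M]$ and $H$,
\begin{gather}
\E\Big|\int_0^M\psi\,(\widehat F-F)\Big|\le\frac{C\|\psi\|_2}{\sqrt N},\qquad \E\|\widehat F'\|_2^2\le C,\label{eq:pilot}\\
\E|\widehat\Lambda(H)-\Lambda(H)|\le C\sqrt{\Lambda(H^2)/N}.\label{eq:Lam}
\end{gather}
In particular, $\E|\widehat\lambda-\lambda|\le C/\sqrt N$.
\end{lemma}

\begin{proof}
Let $d\equiv\widehat q-q$. By Taylor's formula, $|\E d(x)|$ is at most $Ch$ times the variation of $q'$ on $(x,x+h]$. Hence $\|\E d\|_\infty\le Ch$ and $\|\E d\|_1\le Ch^2$, so $\|\E d\|_2^2\le Ch^3=C/N$. Also $|\E\widehat q\,'|\le C$. By Lemma~\ref{lem:regen}(iii), the variances of $\widehat q(x)$, $\widehat q\,'(x)$ and $\int\psi\widehat q$ are at most $C/(Nh)$, $C/(Nh^3)$ and $C\|\psi\|_2^2/N$, respectively. Therefore
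\begin{equation}\label{eq:d}
\sup_x\E d(x)^2\le CN^{-2/3},\qquad \E\|\widehat q\,'\|_2^2\le C,\qquad \E\Big(\int\psi d\Big)^2\le\frac{C\|\psi\|_2^2}N .
\end{equation}

If $f\in L^2[0,M]$ and $\|f\|_2\le C_0$, then $\int e^{-2C_0^2x}|f(x)|\,dx\le1/2$. So $\delta_0+f$ has a convolution inverse $\mu_f=\sum_{j\geq0}(-f)^{*j}$ on $[0,M]$, with total variation at most $C$. Moreover, $\mu_f-\delta_0=-f*\mu_f$ has $L^2$ norm at most $C$. On $\{\|\widehat q\|_2\le C_0\}$ we thus have $\widehat F=\mu_{\widehat q}*(r\widehat q)$ and
\[
\widehat F'=\mu_{\widehat q}*(r\widehat q)'+r(0)\widehat q(0)(\mu_{\widehat q}-\delta_0).
\]
It follows that $\|\widehat F'\|_2\le C(1+\|\widehat q\,'\|_2)$, which proves the second bound in \eqref{eq:pilot}.

On the same event, $d_F\equiv\widehat F-F$ satisfies $d_F+d_F*\widehat q=rd-F*d$. Hence $\|d_F\|_2\le C\|d\|_2$ and
\[
d_F=\mathcal Ld-\mu_q*d_F*d,\qquad\text{where }\ \mathcal Ld\equiv\mu_q*(rd-F*d).
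\]
Thus $\|d_F-\mathcal Ld\|_2\le C\|d\|_2^2$. This inequality also holds off the event, since there $\|d\|_2\ge1$ and $d_F=-F$. The operator $\mathcal L$ is nonrandom and has norm at most $C$ on $L^2[0,M]$. Applying \eqref{eq:d} to $\mathcal L^*\psi$ proves the first bound in \eqref{eq:pilot}.

For \eqref{eq:Lam}, let $\psi(x)\equiv\one_{\{x_1<x\le M\}}\E_xH(x,W_1)$, so that $\|\psi\|_2^2\le\Lambda(H^2)$. Given $\widetilde q$, the variable $\widehat\Lambda(H)$ has mean $\int\psi q/(\widetilde q\vee c_0)$. By Lemma~\ref{lem:regen}(iii), its conditional variance is at most $C\Lambda(H^2)/N$. Since $2c_0\le q\le C$,
\[
\Big|\frac q{\widetilde q\vee c_0}-1+\frac{\widetilde q-q}q\Big|\le C(\widetilde q-q)^2 .
\]
Now apply \eqref{eq:d} to $\widetilde q-q$ and $\psi/q$.
\end{proof}

\subsection{A linear identity for the screened transitions}

\begin{lemma}\label{lem:comm}
Let $\Gamma\in C^1(\R^2)$ be supported in $Q$. Then $\|g\|_2+\|\mathcal Ag\|_2\le C\|\Gamma\|_\V$ and
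\begin{equation}\label{eq:comm}
\Lambda(\mathcal Ag)=\int_0^M\Lambda(g_s)\,\nu(ds).
\end{equation}
Moreover,
\begin{equation}\label{eq:decomp}
\Lambda(g_s)=e^{-\lambda}\varphi_\Gamma(s)+a(s),
\end{equation}
where $a\in C^1[0,M]$, $a(0)=a(M)=0$ and $\|a'\|_2\le C\|\Gamma\|_\V$. Finally,
\begin{equation}\label{eq:H2}
\Lambda(\widehat H^2)\le C\|\Gamma\|_\V^2\,(1+\|\widehat F'\|_2^2).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Delta}, $\partial_v\gamma(v,z)=(\V\Gamma)(v,\rho(v,z))$. Direct differentiation gives
\[
\mathcal Ag(x,y)=\frac{(\partial_vG)\big(\theta(x),\theta(y)-\theta(x)+1\big)}{r(x)} .
\]
All Jacobians involved lie in $[c,C]$, so the first claim follows. Since $W_1\ge x-r_+$ under $\PP_x$, the variables $\mathcal Ag(x,W_1)$ and $g_s(x,W_1)$, $s\geq0$, vanish for $x\notin(x_1,M]$. The latter also vanishes for $s\ge M$. We may therefore ignore the limits of integration in $\Lambda$ when proving \eqref{eq:comm} and \eqref{eq:decomp}.

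\emph{Step 1: commutation.} We compute the right derivative of $\int\E_xg(x,W_{1+t})\,dx$ at $t=0$ in two ways. Conditioning on $W_1$ and using dominated convergence, it equals
\[
\int\E_x\Big[-r(W_1)\partial_yg(x,W_1)-\lambda g(x,W_1)+\int g(x,W_1+s)\,\nu(ds)\Big]dx .
\]
Now condition instead on the input during $(0,t]$. After the substitution $x\mapsto\Phi_{-t}(x)$, the event of no arrival contributes
\[
e^{-\lambda t}\int\E_xg(\Phi_{-t}(x),W_1)\,\frac{r(\Phi_{-t}(x))}{r(x)}\,dx .
\]
One arrival contributes $t\iint\E_{x+s}g(x,W_1)\,\nu(ds)\,dx+o(t)$, because $W_1$ is pathwise continuous in the initial state. Two or more arrivals contribute $\mathcal O(t^2)$. So the derivative also equals
\[
\int\E_x\Big[\partial_x(r(x)g)(x,W_1)-\lambda g(x,W_1)+\int g(x-s,W_1)\,\nu(ds)\Big]dx .
\]
Equating the two expressions gives \eqref{eq:comm}.

\emph{Step 2: the transition law.} Let $t_1$ be the first arrival time. On $\{t_1<1\}$, let $Y(y)$ be the level just after $t_1$ from which the flow and the later arrivals lead to $y$ at time $1$. The map $Y$ is a composition of translations and maps $\Phi_{-t}$ of total duration at most one, and it does not involve the first job size. Its derivative is the exponential of the time integral of $r'$ along the path. Hence $Y'\in[c,C]$ and $|Y''|\le C$, whatever the number of arrivals. For $x>x_1$ there is no idling, so
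\[
\PP_x(W_1\in dy)=e^{-\lambda}\delta_{\Phi_1(x)}(dy)+p_1(x,y)\,dy,
\]
where
\[
p_1(x,y)\equiv\E\big[\one_{\{t_1<1\}}\,b\big(Y(y)-\Phi_{t_1}(x)\big)Y'(y)\big].
\]
This formula defines $p_1$ on $\R^2$. It shows that $p_1\le C$, and that $p_1(x,\cdot)$ and $p_1(\cdot,y)$ have total variation at most $C$.

Let $a_1(s)\equiv\iint g_s\,p_1\,dx\,dy$. Differentiate in $s$ and integrate by parts, in $y$ for the first term of $g_s$ and in $x$ for the second. Minkowski's inequality then gives
\[
\|a_1'\|_2\le C\int\|g(x,\cdot)\|_2\,dx+C\int\|g(\cdot,y)\|_2\,dy\le C\|\Gamma\|_\V .
\]

\emph{Step 3: the atom.} Substitute $x=U(v+1)$ in the first term of $g_s$ and $x=U(v)+s$ in the second. The sum defining $G$ telescopes, and we get
\[
\int g_s(x,\Phi_1(x))\,dx=\int\big[G(v+1,\sigma(v,s))-G(v,\sigma(v,s))\big]dv=\varphi_\Gamma(s)-a_0(s).
\]
Here $a_0(s)\equiv\int\widetilde\Gamma(v,s)\,dv$ and $\widetilde\Gamma(v,s)\equiv\gamma(v-m,\sigma(v,s))$. By \eqref{eq:Delta} we have $\V\sigma=0$, so $\|\widetilde\Gamma\|_\V\le C\|\Gamma\|_\V$. The support of $\widetilde\Gamma$ lies in a fixed compact subset of $(\theta(u_*),\infty)\times(0,\infty)$. On that set $|\Delta|\ge c$, because $r$ is strictly monotone on $[u_*,\infty)$. Writing $\partial_s\widetilde\Gamma=(\V\widetilde\Gamma-\partial_v\widetilde\Gamma)/\Delta$ and integrating by parts,
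\[
a_0'(s)=\int\Big[\frac{\V\widetilde\Gamma}\Delta+\widetilde\Gamma\,\partial_v\frac1\Delta\Big]dv .
\]
Thus $\|a_0'\|_2\le C\|\Gamma\|_\V$, and \eqref{eq:decomp} holds with $a=a_1-e^{-\lambda}a_0$. Both $\Lambda(g_s)$ and $\varphi_\Gamma(s)$ vanish at $s=0$ and $s=M$, hence so does $a$.

\emph{Step 4: the second moment.} By the Cauchy--Schwarz inequality,
\[
|\widehat H(x,y)|\le|\mathcal Ag(x,y)|+\|\widehat F'\|_2\big(\|g(x,\cdot)\|_2+\|g(\cdot,y)\|_2\big).
\]
Since $G$ vanishes near $z=0$, we have $\mathcal Ag(x,\Phi_1(x))=0$. The bounds $p_1\le C$ and $\Phi_1'\ge c$ now give \eqref{eq:H2}.
\end{proof}

\subsection{Test functions at a chord}

\begin{lemma}\label{lem:test}
For all small $\eps>0$ there is a smooth $\Gamma_\eps$, supported in $Q$ and not depending on $(\lambda,B)$, such that $\|(\Pi_\eps-\varphi_{\Gamma_\eps})'\|_2\le C$ and
\[
\|\Gamma_\eps\|_\V\le\begin{cases}C\sqrt{\log(1/\eps)}&\text{if $u_0$ is simple},\\ C&\text{if $u_0$ is multiple}.\end{cases}
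\]
\end{lemma}

\begin{proof}
The function $\Delta(\cdot,w)$ vanishes at $v_0$. It does so to order one exactly when $u_0$ is simple.

\emph{Order one or two.} Let the order be $p-1$, where $p\in\{2,3\}$. Put $\varrho(v)\equiv\rho(v,\sigma(v_0,w))$, so that $\varrho(v_0)=w$ and
\[
\varrho'(v)=\Delta(v,\varrho(v))=\Delta(v,w)+\mathcal O(|\varrho(v)-w|).
\]
Gronwall's inequality gives $\varrho(v)-w=\mathcal O(|v-v_0|^p)$, and the same equation then shows that the order of vanishing is exactly $p$. Hence $\varrho(v)=w+\iota\,\zeta(v)^p$ near $v_0$, where $\iota\in\{-1,1\}$ and $\zeta$ is smooth with $\zeta(v_0)=0$ and $\zeta'>0$.

Let $\chi$ be an even smooth cutoff with small support, equal to one near $0$. We claim that there is a function $f$, positively homogeneous of degree $-1/p$, such that
\begin{equation}\label{eq:abel}
\int\chi(\zeta)f(t-\iota\zeta^p)\,d\zeta=\one_{\{t>0\}}+f_1(t)\qquad\text{for small }t\ne0,
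\end{equation}
with $f_1$ smooth near $0$.

For $p=2$, take a positive multiple of $\iota|t|^{-1/2}\one_{\{\iota t>0\}}$. The claim follows because $\int_{\zeta^2<y}(y-\zeta^2)^{-1/2}d\zeta$ does not depend on $y>0$.

For $p=3$, let $f_0(t)\equiv\operatorname{sign}(t)|t|^{-1/3}$. With $f_0$ in place of $f$, the integral in \eqref{eq:abel} equals
\[
\int_0^\infty\chi(\zeta)\big[f_0(t-\zeta^3)+f_0(t+\zeta^3)\big]d\zeta .
\]
For small $t$, the bracket and its $t$-derivatives are $\mathcal O(\zeta^{-4})$ on the support of $1-\chi$. So removing $\chi$ changes the integral by a smooth function. Without $\chi$, scaling shows that it equals $A\operatorname{sign}(t)$, where
\[
A=\int_0^1\frac{d\zeta}{(1-\zeta^3)^{1/3}}+\lim_{R\to\infty}\Big[\int_0^R\frac{d\zeta}{(1+\zeta^3)^{1/3}}-\int_1^R\frac{d\zeta}{(\zeta^3-1)^{1/3}}\Big].
\]
The substitution $\zeta^3=1+y^3$ turns the last integrand into $y(1+y^3)^{-2/3}\le(1+y^3)^{-1/3}$, on a subinterval of $[0,R]$. Hence $A>0$, and $f=f_0/(2A)$ satisfies \eqref{eq:abel}.

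Let $f_\eps\equiv f*\eps^{-1}\Pi'(\cdot/\eps)$. By homogeneity, $|f_\eps(t)|+|tf_\eps'(t)|\le C(|t|+\eps)^{-1/p}$. Let $\chi_1$ be a smooth cutoff with small support, equal to one near $w$, and define
\[
\Gamma_\eps(v,s)\equiv\chi_1(s)\,\chi(\zeta(v))\,\zeta'(v)\,f_\eps(s-\varrho(v)).
\]
By \eqref{eq:abel}, the derivative of $\varphi_{\Gamma_\eps}-\chi_1\Pi_\eps$ is bounded uniformly in $\eps$. So is that of $(1-\chi_1)\Pi_\eps$, and the first bound follows. Next,
\[
\V\big(s-\varrho(v)\big)=\Delta(v,s)-\Delta(v,\varrho(v))=\mathcal O(|s-\varrho(v)|).
\]
Therefore $|\Gamma_\eps|+|\V\Gamma_\eps|\le C(|s-\varrho(v)|+\eps)^{-1/p}$. The integral of the square over $Q$ is $\mathcal O(\log(1/\eps))$ for $p=2$ and $\mathcal O(1)$ for $p=3$.

\emph{Order at least three, possibly infinite.} Now $|\Delta(v,s)|\le C(|v-v_0|^3+|s-w|)$ on $Q$. Let $\eps_j\equiv2^j\eps$, and let $j_*$ be the last index with $\eps_j$ below a small fixed constant. Take $\chi_2\in C_c^\infty((-1,1))$ with integral one, and define
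\[
\Gamma^j(v,s)\equiv\eps_j^{-1/4}\chi_2\big((v-v_0)\eps_j^{-1/4}\big)\big(\Pi_{\eps_{j-1}}(s)-\Pi_{\eps_j}(s)\big),\qquad1\le j\le j_* .
\]
The support of $\Gamma^j$ has area at most $C\eps_j^{5/4}$. On it $|\Delta|\le C\eps_j^{3/4}$, so $|\Gamma^j|+|\V\Gamma^j|\le C\eps_j^{-1/2}$. Hence $\|\Gamma^j\|_\V\le C\eps_j^{1/8}$, and $\Gamma_\eps\equiv\sum_j\Gamma^j$ has bounded norm. Finally, $\Pi_\eps-\varphi_{\Gamma_\eps}=\Pi_{\eps_{j_*}}$, whose derivative is bounded.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:main}}

Since $\E|\widehat\lambda-\lambda|\le C/\sqrt N$, it suffices to bound $\E|F_n-F(w)|$. For the estimator \eqref{eq:Fn0}, Taylor's formula and \eqref{eq:pilot} give the bound $C\eps^\beta+C(N\eps)^{-1/2}$. This proves the upper bound in (i).

Consider \eqref{eq:Fn}, and write $\varphi=\varphi_{\Gamma_\eps}$ and $d_F=\widehat F-F$. By \eqref{eq:comm} and \eqref{eq:decomp}, $\Lambda(\widehat H)=\int_0^M(e^{-\lambda}\varphi+a)\,d_F'$. Integration by parts therefore gives
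\begin{align*}
F_n-\int\Pi_\eps'F={}&\int(\Pi_\eps-\varphi)'d_F-e^{\widehat\lambda}\int a'd_F\\
&+(e^{\widehat\lambda-\lambda}-1)\int\varphi\,d_F'+e^{\widehat\lambda}\big(\widehat\Lambda(\widehat H)-\Lambda(\widehat H)\big).
\end{align*}
Each term has expected modulus at most $C(1+\|\Gamma_\eps\|_\V)/\sqrt N$. For the first two terms, use \eqref{eq:pilot} and $\widehat\lambda\le L$. In the third, the two factors come from different stages and are independent, and $|\int\varphi\,d_F'|\le C\|\Gamma_\eps\|_2(1+\|\widehat F'\|_2)$. For the fourth, condition on the first stage and use \eqref{eq:Lam}, \eqref{eq:H2} and \eqref{eq:pilot}.

Since $F$ is Lipschitz, $|\int\Pi_\eps'F-F(w)|\le C\eps=C/\sqrt N$. Lemma~\ref{lem:test} now gives the upper bounds in (ii) and (iii).

\subsection{An information bound}

Fix a density $b_0\in C^\infty(\R)$ that is positive exactly on $(w/2,3w/2)$. Fix $\eta\in(0,w/8)$, small enough for Lemma~\ref{lem:osc}. Let
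\[
\mathcal X\equiv\big\{D\in C^\infty(\R):\operatorname{supp}D\subset[w-\eta,w+\eta],\ \|D''\|_1\le c_1\big\},\qquad c_1\equiv\tfrac12\min_{|s-w|\le w/4}b_0(s).
\]
For $D\in\mathcal X$, the function $b_0+D'$ is a density on $[w/2,3w/2]$. It is at least $b_0/2$ and has variation at most $C$. Let $P_D$ be the law of $\mathcal D_n$ under this density and the arrival rate $\lambda_0$. The load is then at most $r_-/2$.

For $y\ge0$ and $0<\ell\le1$, define
\[
T_{y,\ell}D(z)\equiv\int_{y-\ell}^yD(\rho(v,z))\,dv,\qquad
\mathcal E(D)\equiv\|D\|_2+\sup_{y,\ell}\frac{\|(T_{y,\ell}D)'\|_2}{(1+y)^{2\kappa}} .
\]

\begin{lemma}\label{lem:info}
If $D_0$ and $D_0+D$ belong to $\mathcal X$, then the total variation distance between $P_{D_0}$ and $P_{D_0+D}$ is at most $C\sqrt n\min\{\|D'\|_2,\mathcal E(D)\}$. The bound $C\sqrt n\|D'\|_2$ needs only {\rm(R1)} and holds for any fixed arrival rate.
\end{lemma}

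\begin{proof}
For $0\le\alpha\le1$, let $b^\alpha\equiv b_0+D_0'+\alpha D'$, and take expectations under this density. Attach the bounded, centered score $\xi\equiv D'(S)/b^\alpha(S)$ to a job of size $S$. Let $\Xi_k$ be the sum of the scores of the jobs arriving in $(k-1,k]$. For a statistic $\Psi(\mathcal D_n)\in[0,1]$, differentiating the likelihood of the input gives
\[
\frac d{d\alpha}\E\Psi=\E\Big[\Psi\sum_{k=1}^n\E(\Xi_k\mid\mathcal D_n)\Big].
\]
By the Markov property, $\E(\Xi_k\mid\mathcal D_n)=\E(\Xi_k\mid W_{k-1},W_k)$, and these are martingale differences. Hence
\[
\Big|\frac d{d\alpha}\E\Psi\Big|^2\le\sum_{k=0}^{n-1}\E\,\mathcal I(W_k),\qquad \mathcal I(x)\equiv\E_x\big[\E_x(\Xi_1\mid W_1)^2\big].
\]
The inequality $\mathcal I(x)\le\E\Xi_1^2\le C\|D'\|_2^2$ gives the first bound. For the second, note that
\[
W_t\le x_0+\sup_{s\le t}\big(J_t-J_s-r_-(t-s)\big).
\]
Job sizes are at most $3w/2$ and $\lambda_0\cdot3w/2=r_-/2$, so each moment of $W_t$ is bounded uniformly in $t$ and in the density. It is therefore enough to show that
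\begin{equation}\label{eq:I}
\mathcal I(x)\le C(1+x)^{4\kappa}\mathcal E(D)^2 .
\end{equation}

Condition on the number $K$ of arrivals in $(0,1]$. Denote their ordered times, sizes and scores by $t_i,S_i,\xi_i$, and put $t_0=0$ and $t_{K+1}=1$. For each $i\le K$ we construct a $\sigma$-field $\mathcal G_i$ that determines $W_1$ and satisfies
\begin{equation}\label{eq:G}
\E\big[\E(\xi_i\mid\mathcal G_i)^2\,\big|\,K\big]\le C(1+x+K)^{4\kappa}\mathcal E(D)^2 .
\end{equation}
Jensen's and Minkowski's inequalities then give $\mathcal I(x)\le C\,\E[K^2(1+x+K)^{4\kappa}]\,\mathcal E(D)^2$, which proves \eqref{eq:I}. Put $\ell\equiv t_{i+1}-t_{i-1}$ and $\ell_0\equiv\min\{1/2,w/(4r_+)\}$. The field $\mathcal G_i$ reveals $K$ and $\ell$, and further variables according to the following two cases.

\emph{Case $\ell\ge\ell_0$.} Reveal all $(t_j,S_j)$ with $j\ne i$. They determine $y\equiv V_{t_{i-1}}\le C(x+K)$. The variable $v\equiv y-(t_i-t_{i-1})$ is conditionally uniform on $(y-\ell,y)$ and independent of $S_i$. Reveal also $Z\equiv\sigma(v,S_i)$. Then
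\[
V_{t_i-}=v^+,\qquad V_{t_i}=v+Z,\qquad V_{t_{i+1}-}=(y-\ell+Z)^+,
\]
so $W_1$ is determined. The conditional density of $Z$ and the conditional mean of the score are
\[
f_Z(z)=\frac1\ell\int_{y-\ell}^yb^\alpha(\rho(v,z))\,\partial_z\rho(v,z)\,dv,\qquad \E(\xi_i\mid\mathcal G_i)=\frac{(T_{y,\ell}D)'(Z)}{\ell f_Z(Z)} .
\]
If $(T_{y,\ell}D)'(z)\ne0$, then $|\rho(v,z)-w|\le\eta$ for some $v\in[y-\ell,y]$. As $\rho$ is Lipschitz in $v$, we have $|\rho(\cdot,z)-w|\le w/4$ on a subinterval of length at least $c$. Thus $f_Z(z)\ge c$. Integrating over $Z$ bounds the second moment by $C\|(T_{y,\ell}D)'\|_2^2$.

\emph{Case $\ell<\ell_0$.} Then $K\ge2$. Let $j=i+1$ if $i<K$, and $j=i-1$ otherwise. The server stays busy between arrivals $i$ and $j$, since the earlier one brings at least $w/2$ units of work. Reveal all arrival times, all sizes except $S_i$ and $S_j$, and the workload $Z$ just after the later of these two arrivals. Again $W_1$ is determined.

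We have $Z=A_1(S_i)+A_2(S_j)$. One of $A_1,A_2$ is the identity, and the other is $s\mapsto\Phi_{|t_i-t_j|}(u+s)$ for a revealed level $u$. Both maps have first derivative in $[c,C]$ and second derivative bounded by $C$. So $A_2(S_j)$ has a density $\widetilde b$ of total variation at most $C$. On $\{Z=z\}$,
\[
\E(\xi_i\mid\mathcal G_i)=\frac{\int D'(s)\,\widetilde b(z-A_1(s))\,ds}{\int b^\alpha(s)\,\widetilde b(z-A_1(s))\,ds},
\]
and the denominator is the conditional density of $Z$. The numerator is the convolution of $D\circ A_1^{-1}$ with the measure $d\widetilde b$, so its $L^2$ norm is at most $C\|D\|_2$. Where it is nonzero, $z=A_1(s)+A_2(s')$ for some $|s-w|\le\eta$ and $s'\in[w/2,3w/2]$. Since $b^\alpha\ge c_1$ on $[3w/4,5w/4]$, the denominator is then at least
\[
c\,\PP(|S_j-s'|\le c)\ge\frac c2\int_{s'-c}^{s'+c}b_0 .
\]
The right side is bounded below uniformly in $s'\in[w/2,3w/2]$. So the second moment is at most $C\|D\|_2^2$. The two cases together prove \eqref{eq:G}.
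\end{proof}

\begin{lemma}\label{lem:osc}
Suppose that no chord is multiple and that $\eta$ is small enough. Let $f\in C^1(\R)$ be supported in $[w-h,w+h]$, where $0<h\le\eta$. Let $A(v,z)$ be smooth with $|A|+|\partial_vA|\le C$. Then, for $y\geq0$ and $0<\ell\le1$,
\[
\Big\|\int_{y-\ell}^yf'(\rho(v,\cdot))A(v,\cdot)\,dv\Big\|_2\le C(1+y)^{2\kappa}\times
\begin{cases}\|f\|_2,&\Z=\emptyset,\\ \sqrt h\,\|f'\|_2+\|f\|_2/\sqrt h,&\Z\ne\emptyset.\end{cases}
\]
\end{lemma}

\begin{proof}
The set $\Z$ is finite. Let $\delta(v)\equiv\min\{1,\operatorname{dist}(v,\theta(\Z))\}$, with $\delta\equiv1$ if $\Z=\emptyset$. We first check that, for small $\eta$,
\begin{equation}\label{eq:low}
|\Delta(v,s)|\ge c\,\delta(v)(2+v)^{-\kappa}\qquad\text{if }v\geq-1,\ |s-w|\le h,\ \delta(v)\ge\sqrt h .
\end{equation}
For $v<0$ this follows from $\Delta\ge r_-$, and for $v\ge\theta(u_*)$ from (R2). On $[0,\theta(u_*)]$, condition (R3) and the simplicity of the chords give $|\Delta(v,w)|\ge c\,\delta(v)$. There we also have $|\Delta(v,s)-\Delta(v,w)|\le Ch\le C\sqrt\eta\,\delta(v)$, and \eqref{eq:low} follows.

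Note that $\|\psi(\rho(v,\cdot))\|_2\le C\|\psi\|_2$ for every $\psi$ and $v$. The set $\{\delta<\sqrt h\}$ has measure at most $C\sqrt h$ and is empty if $\Z=\emptyset$. By Minkowski's inequality, it contributes at most $C\sqrt h\|f'\|_2$.

After a cut at $v=0$, the rest of $[y-\ell,y]$ consists of a bounded number of intervals. On each of them, \eqref{eq:Delta} and \eqref{eq:low} justify the integration by parts
\[
\int f'(\rho)A\,dv=\Big[\frac{f(\rho)A}{\partial_v\rho}\Big]-\int f(\rho)\,\partial_v\Big(\frac A{\partial_v\rho}\Big)dv .
\]
Since $|\partial_v^2\rho|\le C$, the $L^2(dz)$ norm of the right side is at most
\[
C(1+y)^{2\kappa}\|f\|_2\Big(\sup\frac1\delta+\int\frac{dv}{\delta^2}\Big),
\]
with the supremum and the integral taken over that interval. The bracket is at most $2$ if $\Z=\emptyset$, and at most $C/\sqrt h$ otherwise.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:main} and proof of Corollary~\ref{cor}}\label{sec:lower}

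Passing from $D_0$ to $D_0+D$ changes $B(w)$ by $D(w)$. Suppose the two laws of the data are within total variation distance $1/2$. Then Le Cam's two-point inequality shows that every estimator has risk at least $|D(w)|/4$ under one of them. Fix $\psi\in C_c^\infty((-1,1))$ with $\psi'(0)=1$, and let $c_2>0$ be small.

\emph{Case (i).} Let $h=n^{-1/(2\beta+1)}$ and $D(s)=c_2h^\beta\psi'((s-w)/h)$. Lemma~\ref{lem:osc} with $f=D$ and $A=\partial_z\rho$ gives $\mathcal E(D)\le C\|D\|_2\le Cc_2/\sqrt n$. Here $D(w)=c_2n^{-\beta/(2\beta+1)}$.

\emph{Case (ii).} We superpose logarithmically many scales. Let $h_j\equiv2^{-j}\eta$ and
\[
D_j(s)\equiv\psi'((s-w)/h_j),\qquad R_j\equiv(1+y)^{-2\kappa}\,T_{y,\ell}D_j .
\]
Lemma~\ref{lem:osc} with $f=h_j\psi((\cdot-w)/h_j)$ and $A=1$ gives $\|R_j\|_2\le Ch_j$. Applied to $(f,A)=(D_j',(\partial_z\rho)^2)$ and to $(f,A)=(D_j,\partial_z^2\rho)$, it gives $\|R_j''\|_2\le C/h_j$. The $R_j$ have compact support, so for $j\ge k$,
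\[
\Big|\int R_j'R_k'\Big|=\Big|\int R_jR_k''\Big|\le C\,2^{-(j-k)},
\]
uniformly in $y$ and $\ell$. Define
\[
m_n\equiv\Big\lfloor\frac{\log_2n}{4\beta}\Big\rfloor,\qquad D\equiv\frac{c_2}{\sqrt{nm_n}}\sum_{j=1}^{m_n}D_j .
\]
Then $\|\sum_{j\le m_n}R_j'\|_2^2\le Cm_n$ and $\sum_j\|D_j\|_2\le C$, so $\mathcal E(D)\le Cc_2/\sqrt n$. Here $D(w)=c_2\sqrt{m_n/n}$.

\emph{Case (iii).} Let $D(s)=c_2n^{-1/2}\psi'((s-w)/\eta)$. Then $\|D'\|_2\le Cc_2/\sqrt n$ and $D(w)=c_2/\sqrt n$.

In all three cases
\begin{equation}\label{eq:small}
\|D\|_{C^\beta}+\|D''\|_1\le Cc_2 .
\end{equation}
This uses $\beta\ge1$ and, in case (ii), $2^{\beta m_n}\le n^{1/4}$. Take $D_0=0$. For small $c_2$ and $L\ge L_0$, we have $D\in\mathcal X$ and both parameters lie in $\mathcal P_-$. Lemma~\ref{lem:info} bounds the total variation distance by $Cc_2\le1/2$. This completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
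To prove Corollary~\ref{cor}, we may assume that $B_n(w)\in[0,1]$. Suppose the risk is $\mathcal O(a_n)$ for every $D\in\mathcal X$. In the $C^\infty$ topology, $\mathcal X$ is completely metrizable, and each risk is continuous on it by Lemma~\ref{lem:info}. Baire's theorem gives a nonempty relatively open set $O\subset\mathcal X$ and a constant $C'$ such that the risk is at most $C'a_n$ on $O$ for all $n\ge2$.

Choose $D_0\in O$. After multiplying it by a number slightly below one, we may assume $\|D_0''\|_1<c_1$. For some integer $\beta\ge2$, the set $O$ then contains $D_0+D$ whenever $D$ is smooth, supported in $[w-\eta,w+\eta]$, and small in $C^\beta$. By \eqref{eq:small}, the perturbations above are admissible for this $\beta$ when $c_2$ is small. So the maximal risk over $O$ is at least a positive multiple of $n^{-\beta/(2\beta+1)}$ in case (i), and of $\sqrt{\log n/n}$ in case (ii). Either bound exceeds $C'a_n$ for large $n$, a contradiction. \qed

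\subsection{Proof of Theorem~\ref{thm:over}}\label{sec:over}

The lower bound is case (iii) of Section~\ref{sec:lower} with arrival rate $4r_+/w$.

For the upper bound, note that $W_t\ge J_t-r_+t$. By Doob's inequality, with probability at least $1-C/n$ we have $W_t\ge n/(4L)$ for all $t\in[n/2,n]$. Work on this event, and let $n/2\le k<n$. The difference $W_{k+t}-\Phi_t(W_k)$, $0\le t\le1$, starts at zero and has the same jumps as $J$. Between jumps, the modulus of its derivative is at most $\eps_n$ times its value, where
\[
\eps_n\equiv\sup\{|r'(u)|:u\ge n/(4L)-r_+\}\le C/\sqrt n .
\]
Hence the observable quantity $X_k\equiv W_{k+1}-\Phi_1(W_k)$ satisfies
\[
e^{-\eps_n}(J_{k+1}-J_k)\le X_k\le e^{\eps_n}(J_{k+1}-J_k).
\]
Let $H$ be the distribution function of $J_1$, which is $L$-Lipschitz on $[0,\infty)$. Let $H_n$ be the empirical distribution function of the $X_k$. The Dvoretzky--Kiefer--Wolfowitz inequality for the i.i.d.\ increments of $J$ gives
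\[
\E\sup_{[0,w]}|H_n-H|\le C/\sqrt n .
\]

It remains to decompound, following \cite{BG}. We have $H(0)=e^{-\lambda}$, and the measure $\mu\equiv e^\lambda\,dH-\delta_0=\sum_{j\ge1}\nu^{*j}/j!$ has density at most $C$. Thus $\mu^{*j}([0,w])\le(Cw)^j/j!$, and the logarithmic series
\[
\nu=\sum_{j\ge1}\frac{(-1)^{j+1}}j\,\mu^{*j}
\]
converges absolutely on $[0,w]$. If $\bar\mu,\bar H,\bar B$ correspond to a second parameter in $\mathcal P$, telescoping gives
\[
|(\mu^{*j}-\bar\mu^{*j})([0,w])|\le\frac{j(Cw)^{j-1}}{(j-1)!}\sup_{x\le w}|(\mu-\bar\mu)([0,x])| .
\]
Consequently $|B(w)-\bar B(w)|\le C\sup_{[0,w]}|H-\bar H|$. By the Arzel\`a--Ascoli theorem, $\mathcal P$ has a finite $n^{-1/2}$-net for the pseudometric on the right. Choose the member of this net whose $\bar H$ is closest to $H_n$ on $[0,w]$, and report its $\bar B(w)$. This estimator has risk at most $C/\sqrt n$ on $\mathcal P_+$. \qed

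\section{Discussion}\label{sec:disc}

The reduction in \cite{JK} rests on two facts. Reflection can be screened out, and at constant speed the effect of a job does not depend on when it arrives within a busy interval. The first fact holds for every speed considered here, so the lower bounds come from the failure of the second. Theorem~\ref{thm:main} also shows how little of the second fact is needed: equal speeds at a single pair of levels $w$ apart already give the rate $\sqrt{\log n/n}$. In overload the workload escapes to a region where the speed is almost constant, which explains Theorem~\ref{thm:over}.

The results have several limits. The speed is assumed known, and the estimators use the constant $L$. Condition (R2) excludes constant speed, so Theorem~\ref{thm:main} does not conflict with \cite{JK}. It also excludes speeds that flatten exponentially fast, for which rare high excursions may produce intermediate rates. We have not treated a chord at the origin, loads between $\inf r$ and $\sup r$, or sharp constants.

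\end{document}
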